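# A Short Proof of Hall's Expansions for Cross-Validation in Regression with the Rectangular Kernel

Claude

*Autonomous unpublished manuscript*

**Summary.** We give an elementary proof of Hall's expansions of summed square error and of the cross-validatory criterion, for the rectangular kernel and uniformly over window sizes of order $n^{-1/5}$. A single second-moment maximal inequality is applied directly to the weights of the estimator, random denominators included. On a neighbourhood of the interval of estimation we need only a positive $C^1$ design density, a $C^2$ regression function and a bounded conditional variance. In particular, Hall's fourth moment condition is unnecessary.

## 1. Introduction

Suppose $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ are independent and identically distributed pairs of real variables. The estimator of $\mu(x)=E(Y\mid X=x)$ due to Nadaraya [10] and Watson [13], with kernel $K$ and window size $h$, is

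$$\hat\mu_n(x)=\sum_j Y_jK\{(x-X_j)/h\}\Big/\sum_j K\{(x-X_j)/h\},$$

where $0/0=0$. If $X$ has density $f$, two measures of its accuracy on an interval $A$ are

$$I_n(h)=\int_A E\{\hat\mu_n(x)-\mu(x)\}^2f(x)\,dx,\qquad \beta_n(h)=n^{-1}\sum_{X_i\in A}\{\hat\mu_n(X_i)-\mu(X_i)\}^2 .$$

Under regularity conditions the first has the classical expansion (see Collomb [2])

$$I_n(h)=c_1(nh)^{-1}+c_2h^4+o\{(nh)^{-1}+h^4\}.\tag{1.1}$$

For the rectangular kernel, Hall [4] proved that $\beta_n$ has the same expansion in probability, uniformly over windows of order $n^{-1/5}$. He proved the same for the cross-validatory criterion, apart from a term free of $h$, and deduced that cross-validation is asymptotically optimal over such windows. His proof occupies most of a 22-page paper. It expands the denominator of $\hat\mu_n$ and controls the resulting terms on several grids of window sizes, using the Komlós–Major–Tusnády approximation and the inequalities of Rosenthal and Rademacher–Menshov.

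The later results known to us do not contain Hall's. Härdle and Marron [5] allow multivariate designs and a much wider range of windows, but require a Hölder continuous kernel and conditional moments of all orders. Li [8] and Andrews [1] treat linear smoothers with a discrete index. They reduce the problem to linear and quadratic forms in the errors, as we do, and then sum moment bounds over the index set, so that a large index set calls for high moments. The $U$-process inequalities of Nolan and Pollard [11] accommodate discontinuous kernels, and were applied by them to density estimation, where there is no random denominator.

Our proof rests on the observation that each weight of the estimator is a ratio of two monotone functions of $h$. We measure functions of $h$ by a quadratic variation norm, in the sense of Wiener [14]. This norm is submultiplicative, is comparable to the supremum norm on monotone functions, and is just what the proof of the Rademacher–Menshov inequality requires. As a result, one variance calculation disposes of all the cross terms, uniformly in $h$. We need no linearisation of the denominator, no approximation between grid points, no strong approximation and no moments beyond the second.

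Several ingredients are borrowed. Lemma 1 is proved by the bisection argument of Rademacher [12] and Menshov [9]. Hall already conditions on the design, and he applies the classical Rademacher–Menshov inequality to one quadratic form, after removing the dependence of its denominators on $h$. Monotonicity in the smoothing parameter also underlies Kneip's [6] chaining argument for ordered symmetric smoothers with subgaussian errors; see the account by Künzel, Pollard and Yang [7]. What we add is the use of the product inequality for the norm, entry by entry, which allows the exact weights to be kept.

## 2. Results

Throughout, $K(u)=1$ for $|u|\le\frac12$ and $K(u)=0$ otherwise. Let $A$ be a compact interval and $A^\varepsilon$ its open $\varepsilon$-neighbourhood. We assume that for some $\varepsilon>0$:

* (a) $X$ has a continuously differentiable density $f$ on $A^\varepsilon$, and $f>0$ on $A$;
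* (b) $\mu$ has two continuous derivatives on $A^\varepsilon$;
* (c) $\sigma^2(x)=\operatorname{var}(Y\mid X=x)$ is bounded on $A^\varepsilon$.

These conditions are implied by those of [4], which ask in addition for a bounded conditional fourth moment and for $f''$ to exist and be Hölder continuous of order $\frac12$. Put

$$\gamma=f'\mu'+\tfrac12f\mu'',\qquad c_1=\int_A\sigma^2(x)\,dx,\qquad c_2=\frac1{144}\int_A\frac{\gamma^2(x)}{f(x)}\,dx .$$

Let $\hat\mu_{ni}$ be the estimator computed without $(X_i,Y_i)$. The cross-validatory criterion is

$$\alpha_n(h)=n^{-1}\sum_{X_i\in A}\{Y_i-\hat\mu_{ni}(X_i)\}^2 .$$

Fix any $0<\eta<\lambda<\infty$, and let $H_n=[\eta n^{-1/5},\lambda n^{-1/5}]$. The following results contain Theorems 1 and 2 of [4].

**Theorem 1.** *Under* (a)–(c), *uniformly in $h\in H_n$,*

$$\alpha_n(h)=\beta_n(h)+n^{-1}\sum_{X_i\in A}\{Y_i-\mu(X_i)\}^2+O_p(n^{-5/6}\log n).$$

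*In particular, the remainder is $o_p(n^{-4/5})$.*

**Theorem 2.** *Under* (a)–(c), *uniformly in $h\in H_n$,*

$$\beta_n(h)=c_1(nh)^{-1}+c_2h^4+o_p(n^{-4/5}).$$

Hall's optimality statement follows. Let $\hat h$ minimise the step function $\alpha_n$ over $H_n$.

**Corollary.** *Assume* (a)–(c), *$c_1c_2\ne0$ and $\eta<(c_1/4c_2)^{1/5}<\lambda$, and set $h_0=(c_1/4c_2)^{1/5}n^{-1/5}$. Then $\hat h/h_0$, $\beta_n(h_0)/I_n(h_0)$ and $\beta_n(\hat h)/I_n(h_0)$ all tend to $1$ in probability.*

## 3. Proofs

Write $\delta=n^{-1/5}$, so that $n=\delta^{-5}$ and $n^{-4/5}=\delta^4$. By decreasing $\varepsilon$ we may suppose that $f,1/f,f',\mu,\mu',\mu''$ are bounded and uniformly continuous on $A^\varepsilon$. We take $n$ large, and in particular $\lambda\delta<\varepsilon$. The letter $C$ denotes nonrandom constants. All bounds and order symbols are uniform in $h\in H_n$, in $x$ and in the indices. We write $\sum^*$ for summation over indices $i$ with $X_i\in A$.

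Set $\Delta_j=Y_j-\mu(X_j)$ if $X_j\in A^\varepsilon$, and $\Delta_j=0$ otherwise. Let $E'$ denote expectation given $X_1,\dots,X_n$. Under this conditioning the $\Delta_j$ are independent, with zero means and bounded variances.

Let $F$ be the distribution function of $X$, and $F_n$ its empirical version. The Dvoretzky–Kiefer–Wolfowitz inequality [3] states that $P(\sup|F_n-F|>t)\le Ce^{-2nt^2}$ for all $t>0$. Hence the event

$$G_n=\{\sup|F_n-F|\le\delta^{7/3}\}$$

fails with probability at most $C\exp(-2n^{1/15})$. It depends only on the $X$-sample, and we work on it until the theorems are proved. On $G_n$, the proportion of the sample in any interval is within $2\delta^{7/3}$ of the probability of that interval. Therefore

$$N(x)\equiv\sum_jK\{(x-X_j)/h\}=nhf(x)\{1+O(\delta)\},\qquad x\in A^{\varepsilon/2}.\tag{3.1}$$

Let $N_i=N(X_i)-1$, which obeys the same estimate with $x=X_i$. For $X_i\in A$ and $j\ne i$, define the leave-one-out weights and biases

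$$w_{ij}=N_i^{-1}I(h\ge2|X_i-X_j|),\qquad b_i=\sum_{j\ne i}w_{ij}\{\mu(X_j)-\mu(X_i)\}.$$

All other $w_{ij}$ and $b_i$ are zero. For $X_i\in A$ we then have

$$e_i\equiv\hat\mu_{ni}(X_i)-\mu(X_i)=b_i+\sum_jw_{ij}\Delta_j .$$

Put $\tilde\beta_n=n^{-1}\sum^*e_i^2$. Expanding squares gives the exact identities

$$\alpha_n=n^{-1}\sum\nolimits^*\Delta_i^2+\tilde\beta_n-2T_1,\qquad\tilde\beta_n=T_2+T_3+T_4,\tag{3.2}$$

where

$$\begin{aligned}
nT_1&=\sum_jb_j\Delta_j+\sum_{j\ne k}w_{jk}\Delta_j\Delta_k,\\
nT_2&=\sum_j\Big(2\sum_ib_iw_{ij}\Big)\Delta_j+\sum_{j\ne k}\Big(\sum_iw_{ij}w_{ik}\Big)\Delta_j\Delta_k,\\
nT_3&=\sum_ib_i^2,\qquad\qquad nT_4=\sum_j\Big(\sum_iw_{ij}^2\Big)\Delta_j^2 .
\end{aligned}$$

Part (I) shows that $T_1$ and $T_2$ are negligible. Part (II) evaluates $T_3$ and $T_4$ by the law of large numbers, and replaces $\tilde\beta_n$ by $\beta_n$.

**(I)** For a real function $\phi$ on $H_n$, define

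$$\|\phi\|=\sup|\phi|+\sup\Big[\sum_k\{\phi(t_k)-\phi(t_{k-1})\}^2\Big]^{1/2},$$

where the second supremum is over finite nondecreasing sequences in $H_n$. Then

$$\|\phi+\psi\|\le\|\phi\|+\|\psi\|,\qquad\|\phi\psi\|\le\|\phi\|\,\|\psi\|.\tag{3.3}$$

Both follow from Minkowski's inequality, the second because

$$|\phi(t)\psi(t)-\phi(t')\psi(t')|\le\sup|\phi|\cdot|\psi(t)-\psi(t')|+\sup|\psi|\cdot|\phi(t)-\phi(t')|.$$

If $|\phi|\le s$, no increment of $\phi$ exceeds $2s$ in modulus. So if $\phi$ also has total variation at most $V$, then

$$\|\phi\|\le s+(2sV)^{1/2};\qquad\text{in particular, }\|\phi\|\le3s\text{ if }\phi\text{ is monotone.}\tag{3.4}$$

**Lemma 1.** *Let $\xi_p$ be finitely many orthogonal, square integrable random variables, and let $\phi_p$ be nonrandom functions on $H_n$. If the nonempty set $S\subset H_n$ has at most $2^m$ points, then*

$$E\max_{h\in S}\Big\{\sum_p\phi_p(h)\xi_p\Big\}^2\le(m+1)^2\sum_p\|\phi_p\|^2E\xi_p^2 .$$

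*Proof.* List $S$ as $t_0\le\dots\le t_{2^m-1}$, with repetitions if necessary, and put $Z_k=\sum_p\phi_p(t_k)\xi_p$. Build up $k$ from its binary digits, starting with the most significant. This expresses $Z_k$ as $Z_0$ plus at most one increment $Z_{j2^l}-Z_{(j-1)2^l}$ for each $l=0,\dots,m-1$. By the Cauchy–Schwarz inequality,

$$\max_kZ_k^2\le(m+1)\Big\{Z_0^2+\sum_{l=0}^{m-1}\ \sum_{1\le j<2^{m-l}}(Z_{j2^l}-Z_{(j-1)2^l})^2\Big\}.$$

By orthogonality and the definition of the norm, $Z_0^2$ and each of the $m$ inner sums have mean at most $\sum_p\|\phi_p\|^2E\xi_p^2$. ∎

**Lemma 2.** *On $G_n$,*

$$\|w_{ij}\|\le C\delta^4,\qquad\sum_i\|w_{ij}\|\le C,\qquad\sum_j\|w_{ij}\|\le C,\tag{3.5}$$

*and for $X_i\in A$,*

$$b_i=\frac{h^2\gamma(X_i)}{12f(X_i)}+o(\delta^2),\qquad\|b_i\|\le C\delta^{5/3}.\tag{3.6}$$

*Proof.* For $X_i\in A$ the function $1/N_i$ is monotone in $h$, so $\|1/N_i\|\le C\delta^4$ by (3.1) and (3.4). The indicator in $w_{ij}$ is also monotone, so $\|w_{ij}\|\le C\delta^4$ by (3.3). By (3.1) with $h=\lambda\delta$, each row and each column of $(w_{ij})$ has at most $C\delta^{-4}$ entries that do not vanish identically. This proves (3.5).

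For $x\in A$, put

$$q(h)=\int_{|y-x|\le h/2}\{\mu(y)-\mu(x)\}\,dF_n(y)=\bar q(h)+r(h),$$

where $\bar q$ and $r$ are the same integral with respect to $F$ and $F_n-F$, respectively. Taylor's theorem gives

$$\{\mu(x+u)-\mu(x)\}f(x+u)=\mu'(x)f(x)u+\gamma(x)u^2+o(u^2).$$

Pairing $u$ with $-u$, we obtain $\bar q(h)=\int_0^{h/2}\{2\gamma(x)u^2+o(u^2)\}\,du$. Thus the supremum and the total variation of $\bar q$ are both $O(\delta^3)$. Integration by parts gives

$$|r(h)|\le2h\sup_{A^\varepsilon}|\mu'|\,\sup|F_n-F|\le C\delta^{10/3}.$$

The step function $q$ is built from at most $Cn\delta$ jumps, each of size at most $C\delta/n$. So $q$, and hence $r$, has total variation $O(\delta^2)$. Applying (3.4) to $\bar q$ and to $r$, we conclude that

$$q(h)=\tfrac1{12}h^3\gamma(x)+o(\delta^3),\qquad\|q\|\le C\delta^3+C(\delta^{10/3}\delta^2)^{1/2}\le C\delta^{8/3}.\tag{3.7}$$

With $x=X_i$ we have $b_i=q\cdot n/N_i$, and $\|n/N_i\|\le C\delta^{-1}$. Now (3.6) follows from (3.1), (3.3) and (3.7). ∎

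Each of $T_1$ and $T_2$ has the form

$$T=n^{-1}\Big\{\sum_ja_j\Delta_j+\sum_{j\ne k}a_{jk}\Delta_j\Delta_k\Big\},$$

where the coefficients are functions of $h$, determined by the $X$-sample, that satisfy

$$\|a_j\|\le C\delta^{5/3},\qquad\|a_{jk}\|\le C\delta^4,\qquad\sum_k\|a_{jk}\|\le C.\tag{3.8}$$

For $T_1$ this is Lemma 2. For $T_2$ it follows from Lemma 2 because, by (3.3), the three quantities in (3.8) are respectively at most

$$2\max_i\|b_i\|\sum_i\|w_{ij}\|,\qquad\max_i\|w_{ik}\|\sum_i\|w_{ij}\|,\qquad\sum_i\|w_{ij}\|\sum_k\|w_{ik}\|.$$

The coefficients depend on $h$ only through the indicators $I(h\ge2|X_i-X_j|)$. Hence $T$ takes all its values on the set $S$ consisting of $\eta\delta$ and those numbers $2|X_i-X_j|$ that lie in $H_n$. This set has at most $n^2$ points.

Given the $X$-sample, the variables $\Delta_j$ and $\Delta_j\Delta_k$ $(j<k)$ together form an orthogonal family with bounded second moments. The coefficient of $\Delta_j\Delta_k$ in $nT$ is $a_{jk}+a_{kj}$. Applying Lemma 1 conditionally, and then (3.8), we get

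$$E'\sup_{h\in H_n}T^2\le\frac{C\log^2n}{n^2}\Big\{\sum_j\|a_j\|^2+\sum_{j\ne k}\|a_{jk}\|^2\Big\}\le\frac{C\log^2n}{n}(\delta^{10/3}+\delta^4)\le Cn^{-5/3}\log^2n .$$

By Markov's inequality,

$$\sup_{h\in H_n}(|T_1|+|T_2|)=O_p(n^{-5/6}\log n)=o_p(\delta^4).\tag{3.9}$$

**(II)** We turn to the main terms.

**(II.i)** $T_3$: By (3.6) and the law of large numbers,

$$T_3=\frac{h^4}{144}\,n^{-1}\sum\nolimits^*\frac{\gamma^2(X_i)}{f^2(X_i)}+o(\delta^4)=c_2h^4+o_p(\delta^4).\tag{3.10}$$

**(II.ii)** $T_4$: Put $d_j=\sum_iw_{ij}^2$, and let $B$ be the set of points within $\lambda\delta$ of an endpoint of $A$. By (3.5), $d_j\le C\delta^4$ for every $j$. If $X_j\notin A\cup B$, then $d_j=0$. If $X_j\in A\setminus B$, then exactly $N_j$ of the weights $w_{ij}$ are nonzero. By (3.1) and the boundedness of $f'$, each of them equals $\{1+O(\delta)\}/\{nhf(X_j)\}$, and so $d_j=\{nhf(X_j)\}^{-1}+O(\delta^5)$. Therefore

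$$\Big|T_4-(nh)^{-1}\,n^{-1}\sum\nolimits^*\frac{\Delta_i^2}{f(X_i)}\Big|\le C\delta^4\,n^{-1}\sum_j\Delta_j^2\{\delta+I(X_j\in B)\}.$$

The right side is free of $h$ and has mean $O(\delta^5)$. By the law of large numbers, $n^{-1}\sum^*\Delta_i^2/f(X_i)\to c_1$ in probability. Hence

$$T_4=c_1(nh)^{-1}+o_p(\delta^4).\tag{3.11}$$

**(II.iii)** $\beta_n$: From (3.2) and (3.9)–(3.11),

$$\tilde\beta_n=c_1(nh)^{-1}+c_2h^4+o_p(\delta^4),\qquad\alpha_n=\tilde\beta_n+n^{-1}\sum\nolimits^*\Delta_i^2+O_p(n^{-5/6}\log n).\tag{3.12}$$

In particular $\tilde\beta_n=O_p(\delta^4)$ and $\alpha_n=O_p(1)$. Restoring the $i$th observation to the local average at $X_i\in A$ changes it by

$$\hat\mu_n(X_i)-\hat\mu_{ni}(X_i)=\{Y_i-\hat\mu_{ni}(X_i)\}/N(X_i).$$

So by (3.1) and the Euclidean triangle inequality,

$$|\beta_n^{1/2}-\tilde\beta_n^{1/2}|\le C\delta^4\alpha_n^{1/2}=O_p(\delta^4).$$

It follows that $\beta_n-\tilde\beta_n=O_p(\delta^6)=O_p(n^{-6/5})$. We may therefore replace $\tilde\beta_n$ by $\beta_n$ in (3.12), which proves Theorems 1 and 2. ∎

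*Proof of the Corollary.* The continuous function $L(t)=c_1/t+c_2t^4$ has its unique minimum on $[\eta,\lambda]$ at $\tau=h_0/\delta$. By the theorems, both $\delta^{-4}\beta_n(t\delta)$ and $\delta^{-4}\{\alpha_n(t\delta)-n^{-1}\sum^*\Delta_i^2\}$ converge to $L(t)$ in probability, uniformly on $[\eta,\lambda]$. Hence $\hat h/\delta\to\tau$, and both $\delta^{-4}\beta_n(\hat h)$ and $\delta^{-4}\beta_n(h_0)$ tend to $L(\tau)$, in probability.

It remains to see that $\delta^{-4}I_n(h_0)\to L(\tau)$. This is (1.1), which is quoted in [4]; we check that it holds under (a)–(c). Take $h=h_0$ and $x\in A$. On $G_n$, by (3.1) and (3.7),

$$\begin{aligned}
E'\{\hat\mu_n(x)-\mu(x)\}^2&=\Big\{\frac{nq(h)}{N(x)}\Big\}^2+\frac1{N(x)^2}\sum_{|X_j-x|\le h/2}\sigma^2(X_j)\\
&=\frac{h^4\gamma^2(x)}{144f^2(x)}+\frac1{\{nhf(x)\}^2}\sum_{|X_j-x|\le h/2}\sigma^2(X_j)+o(\delta^4).
\end{aligned}$$

Off $G_n$, the left side and the two explicit terms in the last line remain bounded, and $P(G_n^c)=o(\delta^4)$. Taking expectations and integrating against $f$ therefore gives

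$$I_n(h)=c_2h^4+(nh)^{-1}\int_A\frac1{hf(x)}\int_{x-h/2}^{x+h/2}\sigma^2(y)f(y)\,dy\,dx+o(\delta^4).$$

The double integral tends to $c_1$, by Lebesgue's differentiation theorem and bounded convergence. ∎
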